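# Reaching Pareto Optimality in n-Person Dilemmas Using Least-Squares Conditional Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ independent learners who repeatedly play a game in which a higher action by one player benefits others. Each learner sees only its own action and a noisy payoff. Banerjee and Sen showed that two learners who estimate payoffs conditionally on their own actions can cooperate in certain symmetric Prisoner's Dilemmas, and asked for conditions that give Pareto optimality in $n$-person games. We study a least-squares form of their learner, which regresses its payoff on its own action and takes a small step along the fitted line. Suppose the learners start with positive slopes at a profile that a joint increase could improve for everyone. We prove that, with high probability, play converges to a point exactly on the weak Pareto frontier that every player strictly prefers to the start. This holds in every smooth quasi-concave game with positive externalities on a strongly connected network, without symmetry or any assumed functional form. We describe the division of the gains by a differential equation, and show that independent random exploration close to a Nash equilibrium can lead to an efficient outcome that dominates it.

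**Keywords:** Multiagent Learning, Game Theory, Social Dilemmas, Pareto Optimality.

## 1 Introduction

Most convergence results in multiagent learning concern Nash equilibrium. For example, bandit gradient learners converge to it in monotone games (Bravo, Leslie, & Mertikopoulos 2018). In a social dilemma, however, every player could do better than at equilibrium. Special rules based on aspirations or moods have been designed to find efficient outcomes of finite games (Arieli & Babichenko 2012; Marden, Young, & Pao 2014). Their guarantees concern approximate time averages or stochastic stability. A different question is whether ordinary estimation, followed by a selfish response, can produce efficiency by itself.

Banerjee and Sen (2005) gave an example in which it does. Their conditional joint action learner (CJAL) evaluates an action by the payoff it expects given that it plays that action. In their analysis, two such learners who explore at random and then act greedily cooperate in a symmetric Prisoner's Dilemma with $R+S>2P$. They left open the conditions for Pareto optimality in $n$-person general-sum games. Related effects are known for trial-and-error learning in symmetric Cournot markets (Huck, Normann, & Oechssler 2004) and for Q-learning (Banchio & Mantegazza 2022).

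For continuous actions, the closest work studies firms that fit a linear demand curve while ignoring their rivals (Kirman 1975). These dynamics have a continuum of rest points (Cooper, Homem-de-Mello, & Kleywegt 2015). The outcome depends on the correlation between the firms' experiments (Light & Wang 2026), and is path dependent when exploration decays (Wu & Zeevi 2026). Baek, Farias, and Wu (2026) observed that movement in a common direction sustains itself. For a fluid limit with symmetric linear demand, they proved that it leads to prices above equilibrium. They obtained the monopoly price when the start is also symmetric and the exploration variance tends to zero.

In this paper we prove that a damped least-squares CJAL finds the Pareto frontier throughout a general class of games. The games may be asymmetric and nonlinear, with any number of players. The result concerns the actual noisy, discrete-time sequence of actions, and the limit is exactly efficient for each sufficiently small fixed learning rate. To our knowledge no result of this generality was known for learners that simply regress on their own actions.

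Our class of games is close to that of Elliott and Golub (2019), who characterized efficiency by a Perron eigenvalue. Paths that improve every payoff are familiar from planning procedures (Drèze & de la Vallée Poussin 1971), in which a planner collects the players' marginal valuations. Here such a path arises with no planner and no messages.

Section 2 defines the games and the learner. Section 3 states and proves the conditions for reaching Pareto optimality. Section 4 applies them to particular games, and Section 5 discusses limitations and open questions.

## 2 Least-Squares CJAL Mechanism

### n-Person Dilemmas

There are $n\ge2$ players. Player $i$ chooses $x_i\in[0,1]$, which may be an effort, a rescaled price, or a probability of cooperating. Its payoff $u_i$ is twice continuously differentiable on $[0,1]^n$. We write $G_{ij}(x)=\partial u_i(x)/\partial x_j$. Vector inequalities, including strict ones, hold in every coordinate, and $\|\cdot\|$ is the maximum norm.

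**Definition 1:** *The game is a dilemma if there is a strongly connected directed graph on the players with the following property. If $\Gamma_i\not\ni i$ is the set of in-neighbours of $i$, then $u_i$ depends only on the coordinates in $\Gamma_i^+=\Gamma_i\cup\{i\}$, and $G_{ij}>0$ on $[0,1]^n$ for every $j\in\Gamma_i$.*

Nothing is assumed about the sign of $G_{ii}$. The interior profiles at which a small joint increase helps everyone to first order form the open set
$$\Omega=\{x\in(0,1)^n:\ G(x)w>0\text{ for some }w>0\}.$$
Every interior Nash equilibrium belongs to $\Omega$, since there $G_{ii}=0$ and hence $G\mathbf 1>0$.

A profile $x$ is *efficient to first order* if no $x'\in[0,1]^n$ satisfies $G(x)(x'-x)>0$. It is *weakly Pareto-optimal* if no $x'$ satisfies $u(x')>u(x)$. It is *Pareto-optimal* if $u(x')\ge u(x)$ implies $u(x')=u(x)$.

### Least-Squares CJAL Learning

In round $t$ player $i$ plays $x_{i,t}$ and observes only $y_{i,t}=u_i(x_t)+\xi_{i,t}$. Given the past and the current profile $x_t$, the noise $\xi_{i,t}$ has mean zero and variance at most $\sigma^2$.

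Let $m_{i,t}$ and $\bar y_{i,t}$ be the player's average action and average payoff over the first $t$ rounds. Put
$$V_{i,t}=\sum_{k\le t}(x_{i,k}-m_{i,t})^2,\qquad
\beta_{i,t}=\frac1{V_{i,t}}\sum_{k\le t}(x_{i,k}-m_{i,t})(y_{i,k}-\bar y_{i,t}).$$
The least-squares estimate of the payoff conditional on playing $a$ is
$$E^i_t(a)=\bar y_{i,t}+\beta_{i,t}(a-m_{i,t}).$$
If only two actions have been used, this line passes through their two average payoffs. It then coincides with the estimate in equation (2) of Banerjee and Sen.

A fitted line is reliable only near the data, so we replace their greedy choice by a damped one. Let $\varphi(a)=a(1-a)$.

**Definition 2:** *A least-squares CJAL with learning rate $\eta>0$ plays*
$$x_{i,t+1}=m_{i,t}+\eta\,\varphi(m_{i,t})^2\beta_{i,t}+\zeta_{i,t},\tag{1}$$
*truncated to $[0,1]$, where $\zeta_{i,t}$ is an exploration term.*

Without exploration, this action maximizes $E^i_t(a)-(a-m_{i,t})^2/(2\eta\varphi(m_{i,t})^2)$. The factor $\varphi^2$ shortens the steps near either end of the interval. The rule treats the two directions alike and uses no information about other players. Unequal learning rates in fixed proportions are equivalent to rescaling the payoffs, so we use a common $\eta$.

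Writing $h_t=x_{t+1}-m_t$ and $\omega_t=t/(t+1)$, the usual updating formulas are
$$m_{t+1}=m_t+\frac{h_t}{t+1},\qquad V_{i,t+1}=V_{i,t}+\omega_th_{i,t}^2,\tag{2}$$
$$\beta_{i,t+1}=\beta_{i,t}+\frac{\omega_th_{i,t}}{V_{i,t+1}}\bigl(y_{i,t+1}-\bar y_{i,t}-\beta_{i,t}h_{i,t}\bigr).\tag{3}$$

## 3 Dynamics of Least-Squares CJAL Learning

### Exploration Techniques

The learners begin with $N\ge2$ observations and follow (1) for $t\ge N$. These observations may come from exploration, or they may be fictitious data, with actions in $[0,1]$, that represent a prior.

**Definition 3:** *An initial history is $B$-favourable if, for every $i$,*
$$1/B\le\beta_{i,N}\le B,\qquad V_{i,N}\ge N/B,\qquad|\bar y_{i,N}|\le B.$$

Any history in which each player's payoff is positively correlated with its own action is $B$-favourable for some $B$.

After round $N$ we allow any non-anticipating exploration that satisfies
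$$|\zeta_{i,t}|\le\eta^2(N/t)^\alpha\tag{4}$$
for some fixed $\alpha>0$. This includes $\zeta=0$. It also includes independent perturbations of infinite total variance.

### Analysis of the Learning Dynamics

We first explain informally why efficiency should appear. Suppose the profile has recently been moving in a direction $v>0$. Player $i$ attributes the whole change in its payoff to its own action, so it measures the slope $(Gv)_i/v_i$. By (1), it responds with a speed proportional to $\varphi(x_i)^2$ times that slope. The motion therefore reproduces itself when
$$(G(x)v)_i=\frac{v_i^2}{\varphi(x_i)^2}\qquad(i=1,\dots,n).\tag{5}$$
The left side is the rate of change of $u_i$, and the right side is a square. Thus a self-consistent motion raises every player's payoff.

We show below that (5) has a unique positive solution $v(x)$ for each $x\in\Omega$. For $z\in\Omega$, the path
$$z'(s)=v(z(s)),\qquad z(0)=z,\tag{6}$$
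converges to a profile $z^\infty$ that is efficient to first order and satisfies $u(z^\infty)>u(z)$.

The difficulty is to prove that the learners keep following this motion forever. Near the frontier their steps vanish while the noise does not. Near the boundary of the cube their speeds may also have different orders of magnitude.

**Theorem 1:** *Fix a dilemma and $z\in\Omega$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. For all $B\ge1$ and $\alpha>0$ there are $\eta_0>0$ and $C$ such that, for all $\eta\le\eta_0$, $N\ge2$ and $\sigma\ge0$, and every $B$-favourable history with $\|m_N-z\|\le\delta$, the following hold with probability at least $1-C\sigma^2/N$.*

1. *The profile $x_t$ converges to a limit $x^*$ that is efficient to first order.*
2. *If each $u_i$ is quasi-concave on $[0,1]^n$, then $x^*$ is weakly Pareto-optimal. If in addition $x^*$ is interior, or the payoffs are strictly quasi-concave, it is Pareto-optimal.*
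3. *Every player obtains $u_i(x^*)\ge u_i(z^\infty)-\varepsilon$. In particular, $u(x^*)>u(z)$ when $\varepsilon$ is small.*

Statements 1 and 2 involve no approximation. If $z^\infty$ is Pareto-optimal, statement 3 and compactness force $u(x^*)\to u(z^\infty)$ as $\varepsilon\to0$. In that limit the division of the gains does not depend on the initial slopes or on the noise.

**Theorem 2:** *Suppose that in the first $N$ rounds the profiles are independent copies of a random vector $X$ with independent, nonconstant coordinates. Suppose that $z=\mathbb EX\in\Omega$ and*
$$\operatorname{Cov}(X_i,u_i(X))>0\quad\text{for every }i.\tag{7}$$
*Then for all $\varepsilon,\alpha>0$ there are $\eta_0>0$ and $C$ such that statements 1–3 hold with probability at least $1-C(1+\sigma^2)/N$ whenever $\eta\le\eta_0$.*

*Further, let $\hat x$ be an interior Nash equilibrium at which the matrix $(\partial^2u_i/\partial x_i\partial x_j)$ is invertible. Every neighbourhood of $\hat x$ contains a box such that uniform exploration in that box satisfies these hypotheses and gives $u(x^*)>u(\hat x)$, with a probability bound of the same form.*

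**Theorem 3:** *Suppose $\sigma=0$, $\zeta=0$, and $V_{i,N}\ge N/B$ and $|\bar y_{i,N}|\le B$ for all $i$. For small $\eta$, a player with $\beta_{i,N}\le0$ never plays above $m_{i,N}$ after round $N$. Consequently, two players whose initial mean is a Nash equilibrium can both improve on it only if both initial slopes are positive.*

The proofs use two lemmas. The first relies on the classical comparison argument for positive concave operators (Krasnosel'skii 1964).

**Lemma 1:** *For $x\in\Omega$, equation (5) has a unique solution $v(x)>0$. Put $r_i(x)=v_i(x)/\varphi(x_i)$. There are constants $C_0,C_1,\lambda_0>0$, depending only on the game and with $C_1\lambda_0\le1/2$, such that:*

*(a) $v_i\le r_i\le C_0$, and $v_j\le C_0r_i$ for all $j\in\Gamma_i^+$.*

*(b) If $\lambda\le\lambda_0$ and $|x'_j-x_j|\le\lambda v_j(x)$ for all $j$, then $x'\in\Omega$, and all the ratios $v_i(x')/v_i(x)$ and $\varphi(x'_i)/\varphi(x_i)$ lie in $[1-C_1\lambda,\,1+C_1\lambda]$.*

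**Proof:** Call $p>0$ a subsolution at $x$ if $(Gp)_i\ge p_i^2/\varphi(x_i)^2$ for all $i$. Call it a supersolution if the reverse inequalities hold.

Let $p$ be a subsolution and $q$ a supersolution, and let $\kappa=\max_jp_j/q_j$ be attained at $i$. The off-diagonal entries of $G$ are nonnegative, so
$$\frac{p_i^2}{\varphi(x_i)^2}\le(Gp)_i\le\kappa(Gq)_i\le\frac{\kappa q_i^2}{\varphi(x_i)^2}=\frac{p_i^2}{\kappa\,\varphi(x_i)^2}.$$
Hence $\kappa\le1$ and $p\le q$. This comparison gives uniqueness.

For existence, take $w>0$ with $Gw>0$. A small multiple of $w$ is a subsolution and a large multiple is a supersolution. For small $\gamma>0$, the map with coordinates $p_i+\gamma\bigl((Gp)_i-p_i^2/\varphi(x_i)^2\bigr)$ preserves order on the box between these multiples. It therefore maps the box into itself, and Brouwer's theorem gives a solution.

For (a), we have $v_i\le r_i$ because $\varphi\le1$. Also $r_i^2=(Gv)_i\le C\max_jr_j$ for all $i$, so $r$ is bounded. For $j\in\Gamma_i$,
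$$G_{ij}v_j\le r_i^2+|G_{ii}|v_i\le Cr_i,$$
and $G_{ij}$ is bounded away from zero on the cube.

For (b), note that $|x'_j-x_j|\le C_0\lambda\varphi(x_j)$. For small $\lambda$ it follows that $x'$ is interior and $\varphi(x'_j)/\varphi(x_j)=1+O(\lambda)$. Row $i$ of $G$ is Lipschitz, is supported on $\Gamma_i^+$, and depends only on those coordinates. With $v=v(x)$, part (a) gives
$$\bigl|((G(x')-G(x))v)_i\bigr|\le C\lambda\,r_i(x)^2.$$
Thus $(G(x')v)_i=(1+O(\lambda))\,v_i^2/\varphi(x'_i)^2$. In particular $x'\in\Omega$. For suitable $C_1$, the vectors $(1-C_1\lambda)v$ and $(1+C_1\lambda)v$ are a subsolution and a supersolution at $x'$, and comparison finishes the proof. ∎

**Lemma 2:** *Let $x^k\in\Omega$ be a nondecreasing sequence with limit $x^*$, and suppose $v(x^k)\to0$. Then $x^*$ is efficient to first order and satisfies statement 2 of Theorem 1.*

**Proof:** Note that $x^*>0$. Suppose $G(x^*)w>0$ for some $w=x'-x^*$ with $x'\in[0,1]^n$. Then $G(x^k)w\ge c\mathbf 1$ for some $c>0$ and all large $k$. Pass to a subsequence on which the same index $i$ maximizes $w_j/v_j(x^k)$. Then
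$$c\le(G(x^k)w)_i\le\frac{w_i}{v_i(x^k)}\bigl(G(x^k)v(x^k)\bigr)_i=\frac{w_i\,v_i(x^k)}{\varphi(x^k_i)^2}.$$
This forces $w_i>0$, so $x_i^*<1$ and $\varphi(x_i^*)>0$. The right side then tends to zero, a contradiction.

Now assume quasi-concavity. Then $u_i(x')\ge u_i(x^*)$ implies $(G(x^*)(x'-x^*))_i\ge0$. We claim that the second inequality is strict when the first is. Choose $j\in\Gamma_i$, and let $x''$ be $x^*$ with coordinate $j$ set to zero. For small $s>0$, the point $(1-s)x'+sx''$ is still better than $x^*$ for player $i$. Therefore
$$(1-s)\,(G(x^*)(x'-x^*))_i\ge s\,G_{ij}(x^*)\,x_j^*>0.$$
This proves the claim, and weak Pareto optimality follows.

Under strict quasi-concavity, the midpoint of $x^*$ and any profile dominating it would be strictly better for everyone. So no dominating profile exists.

Finally, suppose $x^*$ is interior. By (5), a limit point $\hat v\ge0$ of $v(x^k)/\|v(x^k)\|$ satisfies $G(x^*)\hat v=0$. The matrix $G(x^*)$ is irreducible with nonnegative off-diagonal entries. By the Perron–Frobenius theorem it has a left eigenvector $\pi>0$. Since $\pi^\top\hat v>0$, the eigenvalue is zero. A dominating profile $x'$ would give $\pi^\top G(x^*)(x'-x^*)>0$, which is impossible. ∎

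These lemmas justify our claims about (6). By Lemma 1(b), $v$ is locally Lipschitz, and a solution starting anywhere in $\Omega$ exists for time at least $\lambda_0/2$. So $z(s)$ exists for all $s\ge0$. It increases to a limit $z^\infty$, and $\frac{d}{ds}u_i(z(s))=r_i(z(s))^2>0$. Since $\int_0^\infty v(z(s))\,ds$ is finite, $v(z(s))\to0$ along a sequence $s\to\infty$. Lemma 2 therefore applies to $z^\infty$.

**Proof of Theorem 1:**

*Step 0: Choice of constants.* Choose $H$ with $u(z(H))\ge u(z^\infty)-\frac\varepsilon3\mathbf 1$. The field $v$ is Lipschitz on a compact neighbourhood of $z([0,H])$ in $\Omega$. By Gronwall's estimate for Euler's method, there is $\delta>0$ with the following property. Every sequence in $\Omega$ satisfying
$$w_{k+1}=w_k+\gamma_k\bigl(v(w_k)+\rho_k\bigr),\quad\|w_0-z\|\le2\delta,\quad\|\rho_k\|\le\delta,\quad0<\gamma_k\le\delta,\quad\sum_k\gamma_k=\infty\tag{8}$$
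has a term with $u(w_k)\ge u(z^\infty)-\frac{2\varepsilon}3\mathbf 1$. Decrease $\delta$ so that the closed $\delta$-ball about $z$ lies in $\Omega$. This choice does not involve $B$ or $\alpha$.

While $m_t\in\Omega$, write $v_t=v(m_t)$ and $r_t=r(m_t)$, and put
$$b_{i,t}=\frac{v_{i,t}}{\varphi(m_{i,t})^2},\qquad\theta_{i,t}=\frac{\beta_{i,t}}{b_{i,t}}.$$
Thus $\theta_{i,t}$ is the ratio of the measured slope to the self-consistent slope. Choose $\Lambda\ge2$ so that $2/\Lambda\le\theta_{i,N}\le\Lambda/2$ for all the initial histories in the theorem. Let $\tau$ be the first $t\ge N$ at which $m_t\notin\Omega$ or $\theta_t\notin[1/\Lambda,\Lambda]^n$. Define
$$M=N/\eta^2,\qquad\mu_t=\frac1{t+M},\qquad p_t=(1+t/M)^{1/8}.$$

We will choose a small tolerance $\nu>0$, and then take $\eta_0$ small in terms of $\nu$. The constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the game and on $z,\delta,B,\alpha$. They do not depend on $N,\eta,t,\sigma$ or $\nu$.

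*Step 1: The speeds vary slowly.* We claim that there is a constant $L$ such that the following hold for $N\le t<\tau$. No truncation occurs in (1), we have $m_{t+1}\in\Omega$, and for every $i$,
$$\|\zeta_t\|\le C\eta^2v_{i,t}^2,\qquad h_{i,t}=\eta\theta_{i,t}v_{i,t}+\zeta_{i,t}\in\Bigl[\frac{\eta v_{i,t}}{2\Lambda},\ 2\Lambda\eta v_{i,t}\Bigr].\tag{9}$$
Moreover, each of the sequences $f_t=v_{i,t},\ r_{i,t},\ b_{i,t}$ satisfies
$$\Bigl|\log\frac{f_{t+1}}{f_t}\Bigr|\le L\eta\log\frac{t+1}t.\tag{10}$$

We argue by induction. Inequality (10) at earlier times gives $v_{i,t}\ge v_{i,N}(N/t)^{L\eta}$. If $2L\eta\le\alpha$, then (4) gives the first bound in (9), with $C$ independent of $L$. For small $\eta$, the untruncated step therefore lies in the stated interval. Since $v_{i,t}\le C_0\varphi(m_{i,t})$, it needs no truncation. Now apply Lemma 1(b) with $\lambda=2\Lambda\eta/(t+1)$. This gives $m_{t+1}\in\Omega$ and (10), with $L$ depending only on $\Lambda$ and $C_1$.

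*Step 2: The accumulated variance.* Let $f_t$ be $v_{i,t}$ or $r_{i,t}$, so that $f_N\asymp1$. Take $\eta$ so small that $L\eta\le1/8$, $\eta^{-2L\eta}\le2$ and $M\ge2N$. For $N\le t<\tau$, inequality (10) gives
$$f_t\ge c\,\eta^{2L\eta}(M/t)^{L\eta}\ge c'/p_t.\tag{11}$$
We also have
$$N+\eta^2\sum_{k=N}^tf_k^2\ \asymp\ \eta^2f_t^2/\mu_t.\tag{12}$$
Indeed, if $t\le M$, then $f_k\asymp1$ throughout the sum, and both sides are of order $N$. If $t>M$, then $(k/t)^{1/4}\le f_k^2/f_t^2\le(t/k)^{1/4}$, so the sum is of order $tf_t^2$. In that case (11) also gives $N=\eta^2M\le C\eta^2tf_t^2$. This proves (12).

Since $N/B\le V_{i,N}\le N$, equations (2), (9) and (12) yield
$$V_{i,t+1}\asymp\eta^2v_{i,t}^2/\mu_t.\tag{13}$$

*Step 3: The error due to curvature.* Put
$$\bar\xi_{i,t}=\frac1t\sum_{k=N+1}^t\xi_{i,k},\qquad J_{i,t}=u_i(m_t)-\bar y_{i,t}+\bar\xi_{i,t}.$$
Then
$$(t+1)J_{i,t+1}-tJ_{i,t}=(t+1)\bigl[u_i(m_{t+1})-u_i(m_t)\bigr]-\bigl[u_i(m_t+h_t)-u_i(m_t)\bigr].$$
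The first-order terms cancel. For $t<\tau$, Lemma 1(a) and (9) give $h_{j,t}=O(\eta r_{i,t})$ for $j\in\Gamma_i^+$. So the right side is $O(\eta^2r_{i,t}^2)$. Using $|J_{i,N}|\le C$ and (12), we obtain
$$|J_{i,t}|\le\frac{C\eta^2r_{i,t}^2}{t\mu_t}\qquad(N\le t<\tau).\tag{14}$$

*Step 4: A recursion for $\theta$.* Let $t<\tau$. We suppress the index $t$ on $v,r,\theta$ and evaluate $G$ at $m_t$. Taylor's formula and (9) give
$$u_i(m_t+h_t)-u_i(m_t)=\eta\sum_jG_{ij}v_j\theta_j+O(\eta^2r_i^2),\qquad\beta_{i,t}h_{i,t}=\eta\theta_i^2r_i^2+O(\eta^2r_i^2).$$
Because $\sum_jG_{ij}v_j=r_i^2$, the residual in (3) equals
$$\eta\Bigl[\sum_{j\ne i}G_{ij}v_j(\theta_j-\theta_i)-r_i^2\theta_i(\theta_i-1)\Bigr]+O(\eta^2r_i^2)+J_{i,t}+\xi_{i,t+1}-\bar\xi_{i,t}.$$
Define
$$g_{i,t}=\frac{\eta\,\omega_th_{i,t}}{V_{i,t+1}\,b_{i,t+1}}.$$
By (9), (10) and (13), $g_{i,t}\asymp\mu_t/r_i^2$. Divide (3) by $b_{i,t+1}$ and use $b_{i,t}/b_{i,t+1}=1+O(\eta/t)$. With (14) and $\mu_t\le1/t$, this gives
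$$\theta_{t+1}-\mathbf 1=A_t(\theta_t-\mathbf 1)+d_t+e_t,\tag{15}$$
where
$$\|d_t\|\le\frac{C\eta}t,\qquad e_{i,t}=\frac{g_{i,t}}\eta\,(\xi_{i,t+1}-\bar\xi_{i,t}).$$

The matrix $A_t$ has off-diagonal entries $g_{i,t}G_{ij}v_j\ge0$. Its $i$th row sum is
$$1-g_{i,t}r_i^2\theta_i\le1-c_1\mu_t\tag{16}$$
for a constant $c_1>0$. By Lemma 1(a) and (11),
$$\|I-A_t\|\le C\max_i\mu_t/r_i\le C\mu_tp_t.\tag{17}$$
Since $\mu_tp_t\le1/M\le\eta^2$, all entries of $A_t$ are nonnegative for small $\eta$. Set $d_t=e_t=0$ for $t\ge\tau$.

*Step 5: The noise.* The event $\{t<\tau\}$ and the coefficient $g_{i,t}$ are determined before $\xi_{t+1}$ is drawn. On that event, (11) gives
$$p_t\,g_{i,t}/\eta\le Cq_t,\qquad q_t=\frac{(1+t/M)^{-5/8}}{\eta M}.$$
Comparison with integrals, using $\eta^2M=N$, shows that
$$\sum_tq_t^2\le\frac4N,\qquad\sum_t\frac{q_t}{\sqrt t}\le\frac C{\sqrt N}.$$
In $\sum_kp_ke_k$, the terms containing $\xi_{k+1}$ form a martingale, to which we apply Doob's $L^2$ inequality. For the other terms we use Minkowski's inequality and $\mathbb E\,\bar\xi_{i,k}^{\,2}\le\sigma^2/k$. Together these give
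$$\mathbb E\sup_t\Bigl\|\sum_{k=N}^tp_ke_k\Bigr\|^2\le\frac{C\sigma^2}N.$$
Hence, with probability at least $1-C\sigma^2/(N\nu^2)$, all these partial sums have norm at most $\nu$. We work on this event from now on. Since $1/p_t$ decreases to zero, summation by parts shows that $\sum_ke_k$ converges and
$$\Bigl\|\sum_{k\ge t}e_k\Bigr\|\le2\nu/p_t.$$

*Step 6: The slopes become nearly self-consistent.* We have $\sum_{k<M}\|d_k\|\le C\eta\log(1/\eta)\le\nu/2$ for small $\eta$. Also $p_t\le2$ for $t<M$. Therefore
$$Z_t=\sum_{k\ge t}e_k+\sum_{t\le k<M}d_k$$
satisfies $\|Z_t\|\le3\nu/p_t$. Put $\psi_t=\theta_t-\mathbf 1+Z_t$. For $t<\tau$, equation (15) becomes
$$\psi_{t+1}=A_t\psi_t+(I-A_t)Z_t+d_t\,\mathbb 1_{\{t\ge M\}}.$$
By (17), the second term is $O(\nu\mu_t)$. So is the third if $\eta\le\nu$, because $1/t\le2\mu_t$ for $t\ge M$.

Let $\Delta_t$ be either $\max(0,\max_i\psi_{i,t})$ or $\max(0,-\min_i\psi_{i,t})$. Nonnegativity of $A_t$ and (16) give
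$$\Delta_{t+1}\le(1-c_1\mu_t)\Delta_t+C\nu\mu_t.$$
Put $\Pi_t=\prod_{k=N}^{t-1}(1-c_1\mu_k)$. For every finite $t$ with $N\le t\le\tau$, we conclude that
$$-\Pi_t\Bigl(1-\frac2\Lambda\Bigr)-C\nu\ \le\ \theta_{i,t}-1\ \le\ \Pi_t\Bigl(\frac\Lambda2-1\Bigr)+C\nu.\tag{18}$$
Choose $\nu$ with $C\nu\le1/\Lambda$. If $\tau$ were finite, Step 1 would give $m_\tau\in\Omega$, and (18) would give $\theta_\tau\in[1/\Lambda,\Lambda]^n$. This contradicts the definition of $\tau$. Hence $\tau=\infty$.

For $t\ge t_1=\lceil M/\eta\rceil$ we have $\Pi_t\le\bigl(\frac{N+M}{t+M}\bigr)^{c_1}\le(2\eta)^{c_1}$. Thus, for small $\eta$,
$$\|\theta_t-\mathbf 1\|\le C\nu\qquad(t\ge t_1).\tag{19}$$

*Step 7: Convergence and efficiency.* By (9), $m_t$ is increasing, so it has a limit $x^*$. By (9) and (10), $m_{2t}-m_t\ge c\eta v_t$. Hence $v_t\to0$, so $h_t\to0$ and $x_t\to x^*$. Lemma 2 gives statements 1 and 2.

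*Step 8: Payoffs.* For small $\eta$ we have $\|m_{t_1}-m_N\|\le C\eta\log(1/\eta)\le\delta$. For $t\ge t_1$, (9) and (19) give
$$m_{i,t+1}-m_{i,t}=\frac\eta{t+1}\,v_{i,t}\,\bigl(1+O(\nu)\bigr).\tag{20}$$
For small $\nu$ and $\eta$, the sequence $(m_t)_{t\ge t_1}$ therefore satisfies (8). So $u(m_{t_2})\ge u(z^\infty)-\frac{2\varepsilon}3\mathbf 1$ for some $t_2\ge t_1$.

Since $G(m_t)v_t>0$, equation (20) and Taylor's formula also give
$$u_i(m_{t+1})-u_i(m_t)\ge-C\nu\sum_j(m_{j,t+1}-m_{j,t})\qquad(t\ge t_1).$$
Summing over $t\ge t_2$ yields $u_i(x^*)\ge u_i(m_{t_2})-Cn\nu$. Taking $Cn\nu\le\varepsilon/3$ proves statement 3. The tolerance $\nu$ is now fixed, so Step 5 gives the stated probability. ∎

**Proof of Theorem 2:** Consider the sample means of $x_i$, $x_i^2$, $y_i$ and $x_iy_i$ over the first $N$ rounds. Each has variance $O((1+\sigma^2)/N)$. By Chebyshev's inequality and (7), there is a fixed $B$ such that the history is $B$-favourable and $\|m_N-z\|\le\delta$, except with probability $O((1+\sigma^2)/N)$. Apply Theorem 1 conditionally on that history.

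For the second part, take $\delta$ from Theorem 1 at the starting point $\hat x$, with $\varepsilon$ small enough to ensure a strict gain for every player. The map $x\mapsto(G_{ii}(x))_i$ vanishes at $\hat x$ and has an invertible derivative there. Hence there are boxes arbitrarily close to $\hat x$, and inside its $\delta$-ball, on which every $G_{ii}$ is positive.

Such a box lies in $\Omega$. If $X$ is uniform on it, then $a\mapsto\mathbb E\,u_i(a,X_{-i})$ is strictly increasing on the support of $X_i$, which gives (7). Since $\delta$ does not depend on $B$, Theorem 1 at $\hat x$ applies to the resulting histories and gives $u(x^*)>u(\hat x)$. ∎

**Proof of Theorem 3:** With or without truncation, $h_{i,t}=\kappa\beta_{i,t}$ for some $\kappa\in[0,\eta]$. By (2) and (3),
$$\beta_{i,t+1}V_{i,t+1}=\beta_{i,t}\bigl[V_{i,t}+\omega_t\kappa\,(y_{i,t+1}-\bar y_{i,t})\bigr].$$
The bracket is at least $2/B-\eta(B+2\max|u_i|)$, which is positive for small $\eta$. So the slope keeps its sign. If it is nonpositive, then $x_{i,t+1}\le m_{i,t}\le m_{i,N}$ for all $t\ge N$.

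If $n=2$ and $m_N$ is a Nash equilibrium, the other player $j$ then receives at most $\max_au_j(a,m_{i,N})=u_j(m_N)$ in every later round. ∎

## 4 Results for Particular Games

**Oligopolies and public goods.** Under logit demand, firm $i$ earns
$$(p_i-c_i)\frac{e^{a_i-p_i}}{1+\sum_je^{a_j-p_j}}.$$
On a compact box of prices above cost, this is log-concave and increasing in each rival's price. After rescaling, the game is a quasi-concave dilemma for any number of firms, costs and qualities.

Cournot competition is covered by letting $x_i$ measure restraint of output. It suffices to have constant marginal costs, smooth concave inverse demand with negative slope, and a compact box of positive outputs with positive margins. Public goods on strongly connected networks, with smooth concave benefits of positive slope and smooth convex costs, are also covered.

For a numerical illustration, let $n=2$ and $u_i=6x_i-5x_i^2+2x_j$. Nash equilibrium has $x_i=0.6$ and payoff $3$. Independent uniform exploration of $[0,1]$ gives population slope $1$, so (7) holds. The path (6) from $(0.5,0.5)$ ends at $(0.8,0.8)$. By Theorem 2, with high probability the learners converge to the frontier and each earns at least $3.2-\varepsilon$.

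**A single joint improvement.** Let $\sigma=0$ and $N=2$. Suppose that in the second round every player happens to act higher and earn more than in the first, and that the midpoint of the two profiles lies in $\Omega$. This history is favourable. In a quasi-concave dilemma, that one event carries sufficiently slow learners all the way to the weak Pareto frontier.

**Finite Prisoner's Dilemmas.** Let $x_i$ be the probability of cooperating, and let each player regress its realized payoff on that probability. The randomness of play supplies the noise $\xi$.

In the $n$-person game, let cooperation by $j$ cost $j$ a fixed amount and give fixed positive benefits to its neighbours in a strongly connected network. Payoffs are then linear in $x$, and the payoff of any lottery depends only on its marginals. The limit in Theorem 1 is therefore weakly Pareto-optimal even among correlated lotteries.

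Now take any symmetric two-player Prisoner's Dilemma, with the usual payoffs $T>R>P>S$ and $2R>T+S$. Its mixed extension satisfies Definition 1. The function $f(a)=u_i(a,a)$ is quadratic, with
$$f'(1/2)=R-P>0,\qquad f'(1)=2R-T-S>0.$$
So the path (6) from $(1/2,1/2)$ stays on the diagonal and ends at $(1,1)$. Theorem 1 gives each player at least $R-\varepsilon$.

Total payoff has its unique maximum at $(1,1)$. For small $\varepsilon$, the limit is therefore near $(1,1)$, where $G\mathbf 1>0$. First-order efficiency forces one of its coordinates to equal $1$. The limiting payoffs thus lie on a segment joining $(R,R)$ to $(T,S)$ or $(S,T)$, and are Pareto-optimal among all lotteries.

No condition such as $R+S>2P$ is needed, but the initial history must be favourable. Long independent exploration gives negative slopes in this game. An optimistic prior gives positive ones. So does having both players sweep their range in order, with $x_{i,t}=(t-1)/(N-1)$: the resulting slopes have mean $R-P$ and variance $O(1/N)$.

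## 5 Conclusion and Future Work

We showed that conditioning on one's own action can lead independent learners to the Pareto frontier in a general class of $n$-person games. The reason is equation (5): when the measured slopes agree with the motion they cause, each payoff grows at a rate equal to a square. Positive externalities make this agreement stable all the way to the frontier, despite asymmetry, curvature, payoff noise and vanishing exploration.

The result has limits. It concerns the damped least-squares rule, not the greedy tabular rule of Banerjee and Sen. It requires positive initial slopes, a hypothesis that Theorem 3 shows cannot simply be removed. Without quasi-concavity it gives only first-order efficiency. Convergence is also slow, since the mean action moves by $O(\eta\log(t/N))$ up to round $t$.

It would be useful to know how much discounting old observations can speed up convergence without losing exact efficiency. Games with vector actions, or with externalities of mixed sign, remain open.

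## References

Arieli, I., and Babichenko, Y. 2012. Average testing and Pareto efficiency. *Journal of Economic Theory* 147:2376–2398.

Baek, J.; Farias, V. F.; and Wu, F. 2026. Misspecified estimate-then-optimize leads to supra-competitive prices. arXiv:2605.16064.

Banchio, M., and Mantegazza, G. 2022. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Banerjee, D., and Sen, S. 2005. Reaching Pareto optimality in Prisoner's Dilemma using conditional joint action learning. In *AAAI Workshop on Multiagent Learning*, Technical Report WS-05-09.

Bravo, M.; Leslie, D. S.; and Mertikopoulos, P. 2018. Bandit learning in concave N-person games. arXiv:1810.01925.

Cooper, W. L.; Homem-de-Mello, T.; and Kleywegt, A. J. 2015. Learning and pricing with models that do not explicitly incorporate competition. *Operations Research* 63:86–103.

Drèze, J. H., and de la Vallée Poussin, D. 1971. A tâtonnement process for public goods. *Review of Economic Studies* 38:133–150.

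Elliott, M., and Golub, B. 2019. A network approach to public goods. *Journal of Political Economy* 127:730–776.

Huck, S.; Normann, H.-T.; and Oechssler, J. 2004. Through trial and error to collusion. *International Economic Review* 45:205–224.

Kirman, A. P. 1975. Learning by firms about demand conditions. In Day, R. H., and Groves, T., eds., *Adaptive Economic Models*. Academic Press.

Krasnosel'skii, M. A. 1964. *Positive Solutions of Operator Equations*. Noordhoff.

Light, B., and Wang, W. 2026. Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure. arXiv:2602.12888.

Marden, J. R.; Young, H. P.; and Pao, L. Y. 2014. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization* 52:2753–2770.

Wu, Y., and Zeevi, A. 2026. Oblivious learning and collusive pricing. arXiv:2606.05363.
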